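# Is Agnostic Transductive Learning Compact?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of learning is *compact* if a hypothesis class is no harder to learn than its finite projections. Asilis, Devic, Dughmi, Sharan and Teng proved that transductive learning is compact when the loss is a proper metric. For arbitrary metrics, they showed that the realizable error can exceed that of the finite projections by a factor of 2 and no more. They conjectured that the agnostic setting allows larger gaps. We settle this conjecture, and find that the size of the gap depends on the label space.

1. When labels range over a normed space, of any dimension or cardinality, the worst gap is exactly 2 at every sample size. We prove this by determining the optimal agnostic error of every class within a factor of 2. It lies between $\mathfrak R$ and $2\mathfrak R$, where $\mathfrak R$ is the Rademacher complexity of the class composed with linear functionals. The upper bound is achieved by averaging empirical risk minimizers over subsamples, and it extends to all convex Lipschitz losses.
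2. For general metrics the conjecture is true, and the worst gap at sample size $n$ is $\Theta(\sqrt n)$. We construct a class with error 1 for every $n$ whose finite projections all have error at most $4/\sqrt n$. Its labels form a bounded convex subset of a normed space.

## 1 Introduction

The familiar obstructions to learning are finite. A binary class is hard to learn because it shatters a large set of points, and finitely many hypotheses witness this. Asilis et al. [1] showed that the phenomenon is far more general. Suppose the loss is a *proper* metric, meaning that closed bounded sets of labels are compact. Then the transductive sample complexity of any class is exactly determined by its finite projections, in both the realizable and agnostic settings.

Properness holds for every norm on $\mathbb R^k$, but for no infinite-dimensional norm. It therefore fails when the labels range over a space of functions or measures. For improper metrics, [1] proved a tight bound of 2 on the resulting gap in realizable error. They conjectured that larger gaps are possible in the agnostic setting.

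The agnostic case needs a different argument. The triangle inequality can double a learner's loss, which is affordable when the best hypothesis has loss zero. An agnostic learner must instead match the best hypothesis up to a small additive term, and doubling its loss destroys that guarantee.

We determine the agnostic gap exactly for normed spaces, and up to a constant factor for general metrics. Both results rest on one inequality for leave-one-out prediction with convex losses.

### 1.1 Background

Let $\mathcal X$ be a domain, $(\mathcal Y,d)$ a metric space of labels, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a nonempty class. We use the transductive model of Haussler, Littlestone and Warmuth [12], in the agnostic form of [2].

An adversary chooses points $T=(x_1,\dots,x_n)\in\mathcal X^n$, possibly with repetitions, and arbitrary labels $y\in\mathcal Y^n$. The learner knows $T$ and predicts each label from the other $n-1$, using maps $A_i:\mathcal Y^{n-1}\to\mathcal Y$. The optimal agnostic error on $T$ is
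$$
\epsilon(\mathcal H,T)=\inf_A\ \sup_{y\in\mathcal Y^n}\ \frac1n\left[\sum_{i=1}^n d(A_i(y_{-i}),y_i)-\inf_{h\in\mathcal H}\sum_{i=1}^n d(h(x_i),y_i)\right].
$$

A *finite projection* of $\mathcal H$ consists of finitely many hypotheses restricted to finitely many points. Its label space is still all of $\mathcal Y$. Accordingly, let $\epsilon^{\rm fin}(\mathcal H,T)$ be the supremum of $\epsilon(\mathcal H',T)$ over finite nonempty $\mathcal H'\subseteq\mathcal H$, and put
$$
\epsilon_{\mathcal H}(n)=\sup_{T\in\mathcal X^n}\epsilon(\mathcal H,T),
\qquad
\epsilon^{\rm fin}_{\mathcal H}(n)=\sup_{T\in\mathcal X^n}\epsilon^{\rm fin}(\mathcal H,T).
$$
A learner that competes with $\mathcal H$ also competes with its subclasses, so $\epsilon^{\rm fin}\le\epsilon$. The *gap* is the ratio $\epsilon_{\mathcal H}(n)/\epsilon^{\rm fin}_{\mathcal H}(n)$. We call $\mathcal H$ *learnable* if $\epsilon_{\mathcal H}(n)\to0$. We also use the pointwise diameter
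$$
\Delta(\mathcal H)=\sup\{d(h(x),h'(x)):x\in\mathcal X,\ h,h'\in\mathcal H\}.
$$

Conventions for learners vary, and our results hold under the usual ones. The learners we construct are deterministic and use only the test point and the unordered training sample. Our lower bounds allow the learner to know the index $i$ and to randomize each prediction over a countable set.

Agnostic transductive error is best understood for classification. For binary labels, Dughmi, Kalayci and York [9] showed that a uniformly random labeling is the worst case, and expressed the error as a Rademacher complexity. Related results for scalar online prediction appear in [6, 7]. More recently, Mathiasen, Qian and Zhivotovskiy [16] obtained binary bounds that adapt to the loss of the best hypothesis, and Dewasurendra [8] determined the multiclass rate up to logarithms. Qian and Xu [20] give leave-one-out bounds for more general losses, with a multiplicative constant in front of the benchmark.

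Less is known for vector labels. With finitely many outputs, learnability reduces to that of the coordinates [21]. Quantitative bounds usually pass through vector contraction inequalities [11, 17], which can lose a factor growing with the number of outputs. In infinite dimension, empirical risk minimization (ERM) can fail for convex Lipschitz losses, even in a Hilbert space [23]. Mirror descent avoids that failure, but it requires geometry strong enough for online learning [25].

### 1.2 Our Results

We study the following question.

> *How much harder can a class be to learn agnostically than all of its finite projections?*

For normed spaces, we answer it by computing the optimal error. A hypothesis $h$ defines a scalar function $(x,u)\mapsto u(h(x))$, where $u$ ranges over linear functionals of norm at most one. Call the set of these functions the *scalarized class*.

**Informal Theorem 1.** *In every normed space, the optimal agnostic transductive error of a class is within a factor of 2 of the Rademacher complexity of its scalarized class.*

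The learner averages the ERMs of all subsamples. This is a form of bagging [4, 5], whose stability is studied in [10, 24] and whose optimality for realizable classification is due to Larsen [15]. Our analysis makes no use of stability. We linearize each loss, as in online convex optimization [26], but at the *averaged* prediction. The resulting functionals do not depend on the subsample, so the choice of subsample serves as a vector of Rademacher signs.

Rademacher complexity is determined by finite subclasses, which gives the upper bound in our next result.

**Informal Theorem 2.** *For normed spaces the gap is at most 2. One class attains 2 at every sample size.*

For general metrics, even learnability fails to be compact.

**Informal Theorem 3.** *For general metric losses the worst gap is $\Theta(\sqrt n)$. It is attained by an unlearnable class whose finite projections all have error $O(1/\sqrt n)$.*

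The construction builds on the problem of guessing a finite set that contains an unseen point. Ben-David et al. [3] connected that problem to the cardinal $\aleph_\omega$. Our additional task is to realize it with a metric on a convex label set, while keeping the finite projections learnable against every label in that set.

Section 2 proves Informal Theorems 1 and 2, and Section 3 proves Informal Theorem 3. The appendices derive a dimension that characterizes learnability under norm losses, and a guarantee for i.i.d. data.

## 2 Agnostic Learning in Normed Spaces

In this section $\mathcal Y=V$ is a real normed space and $d(a,y)=\|a-y\|$. Let $B^*$ be the unit ball of the dual space, and let $\sigma$ be uniform on $\{-1,+1\}^n$. Define
$$
\mathfrak R(\mathcal H,T)=\sup_{u_1,\dots,u_n\in B^*}\ \frac1n\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_i\,u_i(h(x_i))\ \in[0,\infty],
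$$
and let $\mathfrak R_{\mathcal H}(n)=\sup_{T\in\mathcal X^n}\mathfrak R(\mathcal H,T)$. The functionals are chosen before the signs are drawn.

**Theorem 1.** *For every normed space $V$, class $\mathcal H\subseteq V^{\mathcal X}$ and sample $T\in\mathcal X^n$,*
$$
\mathfrak R(\mathcal H,T)\ \le\ \epsilon^{\rm fin}(\mathcal H,T)\ \le\ \epsilon(\mathcal H,T)\ \le\ 2\,\mathfrak R(\mathcal H,T).
$$
*In particular, $\epsilon_{\mathcal H}(n)\le2\,\epsilon^{\rm fin}_{\mathcal H}(n)$. Moreover, there is a class with values in a Banach space such that $\epsilon^{\rm fin}_{\mathcal H}(n)=1/2$ and $\epsilon_{\mathcal H}(n)=1$ for all $n$.*

Thus any sample size that gives error $\epsilon/2$ on all finite projections gives error $\epsilon$ on the class itself.

We describe the learner for general losses $f_1,\dots,f_n:V\to\mathbb R$, since Section 3 needs this generality. For the norm loss, $f_i(v)=\|v-y_i\|$.

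> **Algorithm 1: Averaged ERM, with tolerance $\eta>0$.**
>
> **Input:** a test point $x_i$ and the examples $(x_j,f_j)$ for $j\ne i$.
>
> 1. For each $I\subseteq[n]\setminus\{i\}$, choose $h_I\in\mathcal H$ minimizing $\sum_{j\in I}f_j(h(x_j))$ to within $\eta$. Use a fixed rule that depends only on the multiset $\{(x_j,f_j):j\in I\}$.
> 2. Output $a_i=2^{-(n-1)}\sum_{I\subseteq[n]\setminus\{i\}}h_I(x_i)$.

The rule in Step 1 defines one hypothesis $h_I$ for every $I\subseteq[n]$, regardless of which point is tested. The theorem follows from three lemmas.

**Lemma 2 (Upper bound).** *Suppose each $f_i$ is convex, $L$-Lipschitz, and bounded below on $\{h(x_i):h\in\mathcal H\}$. Then the predictions of Algorithm 1 satisfy*
$$
\sum_{i=1}^nf_i(a_i)\le\inf_{h\in\mathcal H}\sum_{i=1}^nf_i(h(x_i))+2Ln\,\mathfrak R(\mathcal H,T)+2\eta .
$$

**Lemma 3 (Lower bound).** *Every finite nonempty $\mathcal H'\subseteq V^{\mathcal X}$ satisfies $\epsilon(\mathcal H',T)\ge\mathfrak R(\mathcal H',T)$.*

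**Lemma 4 (Tightness).** *There is a class with values in a Banach space such that $\epsilon^{\rm fin}_{\mathcal H}(n)\le1/2$ and $\epsilon_{\mathcal H}(n)\ge1$ for all $n$.*

*Proof of Theorem 1.* Lemma 2 with $L=1$ and $\eta\to0$ gives $\epsilon(\mathcal H,T)\le2\mathfrak R(\mathcal H,T)$.

For the lower bound, fix $u_1,\dots,u_n$. There are only $2^n$ sign vectors, so a finite subclass can approximate all the suprema in the definition of $\mathfrak R$ at once. Hence $\mathfrak R(\mathcal H,T)$ is the supremum of $\mathfrak R(\mathcal H',T)$ over finite $\mathcal H'\subseteq\mathcal H$. Lemma 3 now gives $\mathfrak R(\mathcal H,T)\le\epsilon^{\rm fin}(\mathcal H,T)$.

Finally, the inequality $\epsilon_{\mathcal H}\le2\epsilon^{\rm fin}_{\mathcal H}$ forces equality in both parts of Lemma 4. $\square$

### 2.1 Proof of Lemma 2: Linearizing After Averaging

Fix all $n$ examples. Since $f_i$ is convex and $L$-Lipschitz, the Hahn–Banach theorem gives a subgradient $u_i$ of $f_i$ at $a_i$, with $\|u_i\|\le L$. The affine function
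$$
\ell_i(v)=f_i(a_i)+u_i(v-a_i)
$$
satisfies $\ell_i\le f_i$ and $\ell_i(a_i)=f_i(a_i)$. It may depend on every example, which is harmless because it is used only in the analysis.

Now draw $\sigma$ and set $I=\{j:\sigma_j=-1\}$. Conditioned on $\sigma_i=+1$, the set $I$ is a uniformly random subset of $[n]\setminus\{i\}$, so $h_I(x_i)$ has mean $a_i$. Since $\ell_i$ is affine,
$$
f_i(a_i)=\mathbb E\big[\ell_i(h_I(x_i))\mid\sigma_i=+1\big]=\mathbb E\big[(1+\sigma_i)\,\ell_i(h_I(x_i))\big].
$$
Write $1+\sigma_i=2\cdot\mathbf 1[i\in I]+2\sigma_i$ and sum over $i$ to obtain
$$
\sum_{i=1}^nf_i(a_i)=2\,\mathbb E\sum_{i\in I}\ell_i(h_I(x_i))+2\,\mathbb E\sum_{i=1}^n\sigma_i\,\ell_i(h_I(x_i)).\tag{1}
$$

The first term is controlled by the training loss. For every $h\in\mathcal H$,
$$
2\,\mathbb E\sum_{i\in I}\ell_i(h_I(x_i))
\le2\,\mathbb E\sum_{i\in I}f_i(h_I(x_i))
\le2\,\mathbb E\sum_{i\in I}f_i(h(x_i))+2\eta
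=\sum_{i=1}^nf_i(h(x_i))+2\eta .
$$

In the second term, the functions $\ell_i$ do not depend on $\sigma$, so their constant parts vanish in expectation. Therefore
$$
2\,\mathbb E\sum_{i=1}^n\sigma_i\,\ell_i(h_I(x_i))
=2\,\mathbb E\sum_{i=1}^n\sigma_i\,u_i(h_I(x_i))
\le2\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_i\,u_i(h(x_i))
\le2Ln\,\mathfrak R(\mathcal H,T).
$$
Substituting both bounds into (1) proves the lemma. $\square$

### 2.2 Proof of Lemma 3: Distant Labels Act as Linear Functionals

As in the binary calculation of [9], we average over a full Boolean cube of labelings. The two labels available at each point will be opposite vectors of large norm.

Let $E$ be the span of $\{h(x_i):h\in\mathcal H',\ i\in[n]\}$, a finite-dimensional subspace of $V$. If $E=\{0\}$, then $\mathfrak R(\mathcal H',T)=0$ and the all-zero labeling proves the lemma. Otherwise, for functionals $u_1,\dots,u_n$ on $E$, define
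$$
\Psi(u_1,\dots,u_n)=\mathbb E\max_{h\in\mathcal H'}\sum_{i=1}^n\sigma_i\,u_i(h(x_i)).
$$
Call a set $G$ of functionals on $E$ *norming* if $\sup_{g\in G}g(w)=\|w\|$ for all $w\in E$.

**Claim 5.** *If $G$ is norming, then $n\,\mathfrak R(\mathcal H',T)\le\sup_{g_1,\dots,g_n\in G}\Psi(g_1,\dots,g_n)$.*

*Proof.* The closed convex hull of $G$ has the same support function as the dual unit ball of $E$, so the two sets coincide. The function $\Psi$ is continuous and convex. Its supremum therefore does not increase when each argument ranges over this ball instead of $G$. Every member of $B^*$ restricts to a member of this ball. $\square$

A finite convex function on a finite-dimensional space is differentiable on a dense set [22, Theorem 25.5]. By homogeneity, the norm of $E$ is differentiable on a dense subset $D$ of its unit sphere. For $v\in D$, let $g_v$ be the derivative. It has norm one and satisfies $g_v(v)=1$.

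For any unit vector $w\in E$, we have $g_v(w)\ge1-\|v-w\|$. Since $D$ is dense, the set $\{g_v:v\in D\}$ is norming.

Fix $v_1,\dots,v_n\in D$ and $t>0$, and assign the random labels $y_i=\sigma_itv_i$. Every prediction $a\in V$, whether or not it lies in $E$, satisfies
$$
\tfrac12\|a-tv_i\|+\tfrac12\|a+tv_i\|\ge t .
$$
The learner's $i$-th prediction is independent of $\sigma_i$. Its expected total loss is therefore at least $nt$.

For each fixed $w\in E$, differentiability at $v_i$ gives
$$
\|w-\sigma_itv_i\|=t\,\|v_i-\sigma_iw/t\|=t-\sigma_i\,g_{v_i}(w)+o(1)\qquad\text{as }t\to\infty .
$$
Only finitely many vectors $w=h(x_i)$ occur, so
$$
\mathbb E\min_{h\in\mathcal H'}\sum_{i=1}^n\|h(x_i)-y_i\|=nt-\Psi(g_{v_1},\dots,g_{v_n})+o(1).
$$
The error term does not depend on the learner. Letting $t\to\infty$ yields $n\,\epsilon(\mathcal H',T)\ge\Psi(g_{v_1},\dots,g_{v_n})$. Taking the supremum over $v_1,\dots,v_n$ and applying Claim 5 completes the proof. $\square$

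### 2.3 Proof of Lemma 4: The Factor 2 Is Attained

Fix a set $\Gamma$ of cardinality $\aleph_\omega$. We use a form of Kuratowski's free set theorem [14], and include its short proof.

**Claim 6.** *Suppose a countable set $C_i(\gamma_{-i})\subseteq\Gamma$ is given for each $i\in[n]$ and each $\gamma_{-i}\in\Gamma^{n-1}$. Then some $(\gamma_1,\dots,\gamma_n)\in\Gamma^n$ satisfies $\gamma_i\notin C_i(\gamma_{-i})$ for all $i$.*

*Proof.* Take subsets $\Gamma_j\subseteq\Gamma$ of cardinality $\aleph_j$ for $j\in[n]$. We choose $\gamma_n,\gamma_{n-1},\dots,\gamma_1$ in this order. Once $\gamma_{j+1},\dots,\gamma_n$ are fixed, the set
$$
\bigcup_{(\gamma'_1,\dots,\gamma'_{j-1})\in\Gamma_1\times\dots\times\Gamma_{j-1}}C_j(\gamma'_1,\dots,\gamma'_{j-1},\gamma_{j+1},\dots,\gamma_n)
$$
has cardinality at most $\aleph_{j-1}$. Choose $\gamma_j\in\Gamma_j$ outside it. The $j$-th requirement then holds however the remaining coordinates are chosen. $\square$

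Let $V=c_0(\Gamma)$ be the closure, in the supremum norm, of the finitely supported real functions on $\Gamma$. Every element of $V$ has countable support. Write $e_\gamma$ for the coordinate vectors, and let $\mathcal H$ consist of all functions from $\mathbb N$ to $\{e_\gamma:\gamma\in\Gamma\}$. As in the realizable example of [1], each finite set of values has a center that the whole set lacks.

A finite projection takes values in $\{e_\gamma:\gamma\in F\}$ for some finite $F$. The vector $\frac12\sum_{\gamma\in F}e_\gamma$ is at distance $1/2$ from each of these values. By the triangle inequality, always predicting it gives error at most $1/2$.

Now fix a learner for $\mathcal H$ on $n$ distinct points, and consider labels $y_i=e_{\gamma_i}$. Let $C_i(\gamma_{-i})$ be the support of the $i$-th prediction. For a randomized learner, take the union of the supports of its possible predictions. Claim 6 gives a labeling on which the $i$-th prediction vanishes at $\gamma_i$ for every $i$. The learner loses at least 1 at each point, whereas some hypothesis has loss zero. $\square$

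## 3 The Gap for General Metric Losses

We now prove the conjecture of [1] and determine the largest possible order of the gap.

**Theorem 7.**

1. *For every metric label space, class $\mathcal H$ and $n\ge1$,*
$$\epsilon_{\mathcal H}(n)\le\sqrt{12n}\cdot\epsilon^{\rm fin}_{\mathcal H}(n).$$
2. *There are a bounded convex subset $\mathcal Y$ of a normed space and a class $\mathcal H$ of constant functions into $\mathcal Y$ such that, for every $n\ge1$,*
$$\epsilon_{\mathcal H}(n)=1\qquad\text{and}\qquad\epsilon^{\rm fin}_{\mathcal H}(n)\le\frac4{\sqrt n}.$$

In Part 2, the finite projections have sample complexity at most $\lceil16/\epsilon^2\rceil$. The class itself has infinite sample complexity for every $\epsilon<1$.

### 3.1 The Construction

Keep the set $\Gamma$ of cardinality $\aleph_\omega$, and let $\mathcal F$ be the family of its finite subsets. Our labels are functions on the disjoint union $\Gamma\sqcup\mathcal F$. Thus there is one coordinate for each point of $\Gamma$ and one for each finite set.

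Let $\mathcal Y$ consist of the finitely supported functions $y:\Gamma\sqcup\mathcal F\to[0,2]$ such that
$$
\sum_{F\in\mathcal F}y(F)\le1,\tag{2}
$$
with the metric $d(y,y')=\|y-y'\|_\infty$. This is a convex set of diameter 2. For $F\in\mathcal F$, define
$$
h_F=e_F+\sum_{\gamma\in F}e_\gamma\ \in\mathcal Y .
$$
The class $\mathcal H$ consists of the constant functions with values $h_F$, on any nonempty domain.

The label $2e_\gamma$ is at distance 1 from $h_F$ if $\gamma\in F$, and at distance 2 otherwise. These labels will make $\mathcal H$ unlearnable. On the other hand, a label at distance less than 1 from $h_F$ must spend part of the budget (2) on the coordinate $F$. This will keep the finite projections easy. Theorem 1 does not apply here, because $\mathcal Y$ lacks the opposite distant labels used in Lemma 3.

### 3.2 Proof of Theorem 7

We need the following two lemmas.

**Lemma 8.** *For every metric label space and every class $\mathcal H$,*
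$$\frac{\Delta(\mathcal H)}{\sqrt{12n}}\le\epsilon^{\rm fin}_{\mathcal H}(n)\le\epsilon_{\mathcal H}(n)\le\Delta(\mathcal H).$$

**Lemma 9.** *The class of Section 3.1 satisfies $\epsilon^{\rm fin}_{\mathcal H}(n)\le4/\sqrt n$.*

Part 1 of the theorem is immediate from Lemma 8. For Part 2, our class has $\Delta(\mathcal H)=1$, so it remains to show that $\epsilon_{\mathcal H}(n)\ge1$.

Fix a learner and consider labels $y_i=2e_{\gamma_i}$. Its predictions have finite support. By Claim 6, we can choose the $\gamma_i$ so that the $i$-th prediction vanishes at $\gamma_i$ for every $i$. The learner then has total loss $2n$. The hypothesis $h_F$ with $F=\{\gamma_1,\dots,\gamma_n\}$ has total loss $n$. $\square$

*Remark.* The size of $\Gamma$ lets us defeat learners without any measurability assumption. If one only considers learners whose losses are measurable functions of $(\gamma_1,\dots,\gamma_n)$, then $\Gamma=[0,1]$ suffices. Draw the $\gamma_i$ independently and uniformly, and use Fubini's theorem in place of Claim 6.

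### 3.3 Proof of Lemma 8: Two Hypotheses Suffice

Always following one fixed member of $\mathcal H$ gives error at most $\Delta(\mathcal H)$, by the triangle inequality.

For the lower bound, fix $x\in\mathcal X$ and $h,h'\in\mathcal H$, and let $r=d(h(x),h'(x))$. Take $T=(x,\dots,x)$. Let $y_i$ be $h(x)$ if $\sigma_i=+1$ and $h'(x)$ otherwise, and put $Z=\sum_i\sigma_i$.

By the triangle inequality, every learner has expected total loss at least $rn/2$. The better of $h$ and $h'$ has total loss $r(n-|Z|)/2$. Hence
$$
\epsilon^{\rm fin}_{\mathcal H}(n)\ge\frac{r\,\mathbb E|Z|}{2n}.
$$
Since $\mathbb EZ^2=n$ and $\mathbb EZ^4\le3n^2$, Hölder's inequality gives
$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{n/3}.
$$
Taking the supremum over $x,h,h'$ proves the lemma. $\square$

### 3.4 Proof of Lemma 9: A Euclidean Surrogate

Fix a finite nonempty family $\mathcal G\subseteq\mathcal F$. We need a learner for $\{h_F:F\in\mathcal G\}$ whose error does not depend on $|\mathcal G|$. We obtain one by applying Lemma 2 in the Euclidean space $\mathbb R^{\mathcal G}$.

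Let $U=\bigcup_{F\in\mathcal G}F$. For a probability vector $p\in\mathbb R^{\mathcal G}$, define a prediction $b_p\in\mathcal Y$ by
$$
b_p(F)=p_F\quad(F\in\mathcal G),
\qquad
b_p(\gamma)=1-\max\{p_F:F\in\mathcal G,\ \gamma\notin F\}\quad(\gamma\in U).
$$
All other coordinates are zero, and an empty maximum is zero.

Next fix a label $y\in\mathcal Y$. For $F\in\mathcal G$, set
$$
d_F=d(h_F,y),\qquad
m=\max\Big\{1,\max_{\gamma\in\Gamma\setminus U}y(\gamma)\Big\},\qquad
\alpha_F=(m-d_F)_+,\qquad
\beta_F=(d_F-m)_+ .
$$
The surrogate loss of $y$ is the function on $\mathbb R^{\mathcal G}$ given by
$$
s_y(p)=m-\sum_{F\in\mathcal G}\alpha_Fp_F+\max_{F\in\mathcal G}\beta_Fp_F .
$$
Write $\delta_F$ for the coordinate vectors of $\mathbb R^{\mathcal G}$.

**Claim 10.** *The function $s_y$ is convex and 2-Lipschitz in the Euclidean norm. It satisfies $s_y(\delta_F)=d(h_F,y)$ for every $F\in\mathcal G$.*

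**Claim 11.** *Every probability vector $p$ satisfies $d(b_p,y)\le s_y(p)$.*

We first deduce the lemma. Let $\mathcal H_0$ be the class of constant functions with values $\delta_F$, for $F\in\mathcal G$. Vectors $u_1,\dots,u_n$ in the Euclidean unit ball satisfy
$$
\mathbb E\max_{F\in\mathcal G}\Big\langle\sum_i\sigma_iu_i,\ \delta_F\Big\rangle\le\mathbb E\Big\|\sum_i\sigma_iu_i\Big\|_2\le\sqrt n .
$$
Thus $\mathfrak R(\mathcal H_0,T)\le1/\sqrt n$.

Run Algorithm 1 for $\mathcal H_0$ with the losses $f_j=s_{y_j}$. Its $i$-th output $p^{(i)}$ is a probability vector computed without $y_i$, and we predict $b_{p^{(i)}}$. Claims 10 and 11 and Lemma 2 give
$$
\sum_id(b_{p^{(i)}},y_i)\le\sum_is_{y_i}(p^{(i)})\le\min_{F\in\mathcal G}\sum_id(h_F,y_i)+4\sqrt n+2\eta .
$$
Dividing by $n$ and letting $\eta\to0$ proves Lemma 9. It remains to verify the claims.

*Proof of Claim 10.* We begin by showing that
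$$
\alpha_F\le y(\xi)\qquad\text{for every coordinate }\xi\text{ with }h_F(\xi)=1.\tag{3}
$$
If $m>1$, then $y(\gamma)=m$ for some $\gamma\in\Gamma\setminus U$. Since $h_F(\gamma)=0$, we have $d_F\ge m$ and $\alpha_F=0$. If $m=1$, then (3) follows from $d_F\ge1-y(\xi)$.

Taking $\xi=F$ in (3) and using (2) gives $\sum_F\alpha_F\le1$. The affine part of $s_y$ is therefore 1-Lipschitz. Since $d_F\le2$ and $m\ge1$, each $\beta_F$ lies in $[0,1]$. The last term of $s_y$ is thus a maximum of 1-Lipschitz linear functions. This proves convexity and the Lipschitz bound.

Finally, $s_y(\delta_F)=m-\alpha_F+\beta_F=d_F$. $\square$

*Proof of Claim 11.* Let
$$
Q=m-\sum_F\alpha_Fp_F=\sum_Fp_F\min\{m,d_F\},
$$
so that $Q\le s_y(p)$. We bound $|b_p(\xi)-y(\xi)|$ one coordinate at a time.

*Coordinates $\xi\in\mathcal F\cup(\Gamma\setminus U)$.* Here $b_p(\xi)=\sum_Fp_Fh_F(\xi)$. The quantity $|h_F(\xi)-y(\xi)|$ is at most $d_F$. It is also at most $m$: for $\xi\in\mathcal F$ both terms lie in $[0,1]$, and for $\xi\in\Gamma\setminus U$ it equals $y(\xi)$. Averaging over $F$ gives $|b_p(\xi)-y(\xi)|\le Q$.

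*Coordinates $\gamma\in U$.* Write $b_p(\gamma)=1-\pi$, where $\pi$ is the largest weight of a set in $\mathcal G$ that omits $\gamma$.

Consider the sum $\sum_F\alpha_Fp_F$. The sets omitting $\gamma$ contribute at most $\pi\sum_F\alpha_F\le\pi$. By (3), the sets containing $\gamma$ contribute at most $y(\gamma)$. Since $m\ge1$,
$$
Q\ge1-\pi-y(\gamma)=b_p(\gamma)-y(\gamma).
$$

For the opposite direction, note that $m\ge1\ge y(\gamma)-1$ and $d_F\ge y(\gamma)-h_F(\gamma)\ge y(\gamma)-1$. Thus
$$
\min\{m,d_F\}\ge y(\gamma)-1\qquad\text{for every }F\in\mathcal G.\tag{4}
$$
If $\pi=0$, then (4) gives $Q\ge y(\gamma)-b_p(\gamma)$. Otherwise, choose $F_0\in\mathcal G$ with $\gamma\notin F_0$ and $p_{F_0}=\pi$. Then $d_{F_0}\ge y(\gamma)$. Using $\min\{m,d_{F_0}\}+\beta_{F_0}=d_{F_0}$ and (4), we obtain
$$
\begin{aligned}
s_y(p)\ \ge\ Q+\pi\beta_{F_0}
&=\pi d_{F_0}+\sum_{F\ne F_0}p_F\min\{m,d_F\}\\
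&\ge\pi\,y(\gamma)+(1-\pi)(y(\gamma)-1)\\
&=y(\gamma)-b_p(\gamma).
\end{aligned}
$$
Every coordinate of $b_p-y$ therefore has absolute value at most $s_y(p)$. $\square$

## 4 Conclusion

Over a normed space, the optimal agnostic transductive error is a Rademacher complexity up to a factor of 2, and finite projections determine it to the same accuracy. Over a general metric space, finite projections do not even determine learnability. This failure already occurs when labels are confined to a bounded convex set.

Our unlearnable class uses uncountably many labels. We do not know whether countable metric label spaces can exhibit arbitrarily large gaps. It would also be useful to know how many subsamples Algorithm 1 needs in order to retain its guarantee.

## Appendix A. A Dimension That Characterizes Learnability Under Norm Losses

Let $\mathcal H\subseteq V^{\mathcal X}$ and $\tau>0$. Say that the pairs $(x_1,u_1),\dots,(x_k,u_k)\in\mathcal X\times B^*$ are *$\tau$-shattered* if there are reals $r_1,\dots,r_k$ with the following property. For every $\sigma\in\{-1,+1\}^k$, some $h\in\mathcal H$ satisfies $\sigma_i(u_i(h(x_i))-r_i)\ge\tau$ for all $i$. Let $\operatorname{fat}_\tau(\mathcal H)$ be the supremum of such $k$. This is the usual fat-shattering dimension of the scalarized class.

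**Corollary 12.** *With labels ranging over a normed space $V$, a class $\mathcal H$ is learnable if and only if $\Delta(\mathcal H)<\infty$ and $\operatorname{fat}_\tau(\mathcal H)<\infty$ for every $\tau>0$.*

*Proof.* Write $\Delta=\Delta(\mathcal H)$. If $\Delta=\infty$, then Lemma 8 rules out learnability. If $\operatorname{fat}_\tau(\mathcal H)=\infty$, then $\mathfrak R_{\mathcal H}(n)\ge\tau$ for all $n$, and Theorem 1 rules it out.

For the converse, we may assume $\Delta>0$. Fix $h_0\in\mathcal H$, and let $\mathcal A$ be the class of functions $(x,u)\mapsto u(h(x)-h_0(x))/\Delta$. These take values in $[-1,1]$.

We use the following theorem of Mendelson and Vershynin [18]. There are absolute constants $C,c>0$ such that, for every probability measure $\mu$ and every $t\in(0,1)$, a $[-1,1]$-valued class has an $L_2(\mu)$ cover of radius $t$ and size at most $(2/t)^{Ck}$. Here $k$ is its fat-shattering dimension at scale $ct$.

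For $\mathcal A$, this bound is a finite number $N_t$ independent of $\mu$. Apply it to the empirical measure of any $n$ pairs $(x_i,u_i)$. The Cauchy–Schwarz inequality and the standard Rademacher bound for a finite class give
$$
\mathfrak R_{\mathcal H}(n)\le\Delta\left(t+\sqrt{\frac{2\ln N_t}{n}}\right).
$$
Since $t$ is arbitrary, $\mathfrak R_{\mathcal H}(n)\to0$. Theorem 1 completes the proof. $\square$

## Appendix B. Convex Learning from Independent Samples

Lemma 2 also gives a distributional guarantee. To avoid measurability conditions, we state it for countably supported distributions.

**Corollary 13.** *Let $\mathcal H\subseteq V^{\mathcal X}$ have $\Delta(\mathcal H)<\infty$. Let $\mathcal D$ be a countably supported distribution over pairs $(x,f)$, where $f:V\to\mathbb R$ is convex and $L$-Lipschitz. Let $\widehat h$ be the predictor obtained from Algorithm 1 on $n-1$ independent examples. Then, for every $h\in\mathcal H$ and an independent $(x,f)\sim\mathcal D$,*
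$$
\mathbb E\big[f(\widehat h(x))-f(h(x))\big]\le2L\,\mathfrak R_{\mathcal H}(n)+\frac{2\eta}{n} .
$$

*Proof.* Draw $n$ independent examples. Each difference $f_i(a_i)-f_i(h(x_i))$ is bounded in absolute value by $L\Delta(\mathcal H)$. Since the algorithm is symmetric, each has expectation equal to the left-hand side. Take expectations in Lemma 2 and divide by $n$. $\square$

For example, let $\mathcal H$ consist of the constant functions with values in the unit ball of $V$. Suppose that $V^*$ has Rademacher type 2, meaning that $\mathbb E\|\sum_i\sigma_iu_i\|\le C(\sum_i\|u_i\|^2)^{1/2}$ for every finite sequence in $V^*$. Then $\mathfrak R_{\mathcal H}(n)\le C/\sqrt n$, and Corollary 13 gives expected excess risk $O(CL/\sqrt n)$.

The corresponding guarantee for online mirror descent is governed by *martingale* type [25], which is a strictly stronger requirement. Nontrivial martingale type implies reflexivity [19], whereas James [13] constructed a nonreflexive space of Rademacher type 2. Averaged ERM therefore achieves the $1/\sqrt n$ rate in spaces that this online analysis does not cover.
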